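# Deflated Restarts for Large-Scale Quadratic Programming with a Few Ill-Conditioned Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of restarted primal-dual methods for convex quadratic programming (QP) is governed by a growth or Hoffman constant, which a single bad direction can make arbitrarily large. The conjugate gradient method tolerates a few such directions in a linear system. We show that the same is possible for constrained problems. Suppose that, on a ball whose radius is proportional to a known bound on a solution, the KKT system has quadratic growth with constant $H_k$ away from an unknown $k$-dimensional affine subspace containing the optimal set. We give a deterministic matrix-free method that finds an $\epsilon$-KKT point in $\widetilde O\big((k+1)(1+H_k\|A\|+\sqrt{H_k\|Q\|})\big)$ iterations and stores $\widetilde O(k+1)$ vectors. Nothing is assumed about conditioning along the subspace, and the dependence on $1/\epsilon$ is polylogarithmic. The bound is optimal for deterministic methods up to logarithmic factors. For linear constraints, it allows $k$ of the smallest complementarity margins and active-set singular values to be discarded at the price of a factor $k+1$. A corresponding bound for semidefinite constraints holds without strict complementarity.

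## 1 Introduction

We study the convex quadratic program

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+c^Tx\qquad\text{s.t.}\qquad b-Ax\in\mathcal K, \tag{1}$$

where $Q\succeq0$, $A\in\mathbb R^{m\times n}$, and $\mathcal K$ is a closed convex cone. The main case is $\mathcal K=\{0\}^{m_0}\times\mathbb R_+^{m-m_0}$, which gives linear equalities and inequalities and includes linear programming (LP).

When factorizations are too expensive, (1) is often solved by restarted versions of the primal-dual hybrid gradient method (PDHG) [2]. Applegate et al. [3] proved linear convergence for LP, at a rate set by a Hoffman constant. For QP, the rAPDHG method of Lu and Yang [4] and the PDHCG method of Huang et al. [1] converge at rates set by the quadratic growth of Fercoq's smoothed gap [5]. Later analyses use more informative quantities: the distance to degeneracy [6], the optimal basis together with the smallest complementarity margin [7], and the geometry of level sets [8]. For nonpolyhedral cones, local linear convergence is known under strict complementarity or nondegeneracy assumptions [9, 10, 11]. These rates reflect the worst direction of the instance. One nearly degenerate constraint, or one tiny singular value of the optimal basis, can ruin them.

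The conjugate gradient method (CG) behaves differently. If a positive definite matrix has condition number $\kappa_k$ after its $k$ smallest eigenvalues are removed, CG needs $\widetilde O((k+1)\sqrt{\kappa_k})$ steps. The removed eigenvalues enter only through logarithms [12]. PDHCG brings CG into QP, but only for the linear subproblems, and its outer loop does not inherit this property. We ask whether the whole primal-dual method can have it.

The difficulty is that the bad directions of (1) need not be singular vectors of $Q$ or $A$. They depend on the optimal active set, which is unknown, and the iteration is nonlinear and nonsmooth. Work on *large* outlying eigenvalues [13, 14] does not address them. When the difficult variables form a small *known* block, a fast gradient method can be nested inside a cutting-plane method [15]. Here the block has to be found.

This paper makes three contributions. First, we give a rule for choosing restart points that learns the bad directions during the solve. Under quadratic growth away from an unknown $k$-dimensional affine subspace, its cost is, up to logarithms, $k+1$ times the cost associated with the remaining directions (Theorems 1 and 2). The subspace must contain the optimal set, so $k$ is at least the dimension of that set. The rule applies to any monotone inclusion.

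Second, we bound the new growth constant explicitly. Take linear constraints, $\|A\|\le1$, and a KKT point of norm at most $R$. Suppose at most $k_1$ complementarity margins are below $\delta$, and at most $k_2$ singular values of the active KKT matrix are below $\sigma\le1$. For LP the iteration count is then

$$\widetilde O\Big(\frac{k_1+k_2+1}{\sigma}\Big(1+\frac R\delta\Big)\Big).$$

The discarded margins and singular values may be arbitrarily small, or zero. The bound of [7], by comparison, depends on the smallest margin and on the inverse of the whole basis. Section 4 gives the QP and semidefinite versions.

Third, we show that no deterministic matrix-free method can improve the general bound by more than logarithmic factors (Theorem 3).

Section 2 describes the method and Section 3 states its guarantees. Section 4 contains the explicit bounds, Section 5 the lower bound, and Section 6 concluding remarks. Proofs are in the appendices.

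## 2 The Deflated Restart Method

### 2.1 Primal-Dual Epochs

Let $Y=\mathcal K^*$ and $z=(x,y)$. The KKT points of (1) are the zeros of the monotone operator

$$F(z)=\big(Qx+c+A^Ty,\ \ b-Ax+N_Y(y)\big),$$

where $N_Y$ is the normal cone. We call $z$ an *$\epsilon$-KKT point* if some $f\in F(z)$ has $\|f\|\le\epsilon$. We write $\Pi$ for Euclidean projections and $\mathbb B$ for the unit ball.

Throughout, $z^*$ is a zero of $F$, and a bound $R\ge\|z^*\|$ is known. Put $L=\|Q\|+\|A\|$, assume $0<\epsilon\le LR$, and set

$$\rho=\epsilon/L,\qquad \ell=\lceil10+2\log_2(R/\rho)\rceil,\qquad\theta=1/(160\,\ell).$$

An *epoch* with parameter $\lambda>0$, started from $z$, returns $\hat z$ and $f\in F(\hat z)$ such that either $\|f\|\le\epsilon$ or

$$\|z-\lambda f-\hat z\|\le\theta\lambda\|f\|. \tag{2}$$

This is a step of the proximal method of multipliers [16], with a relative error test of the kind introduced by Solodov and Svaiter [17]. The test is computable, and the analysis does not depend on the inner solver used to pass it.

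Existing restarted methods begin each epoch at the output of the previous one. Our method chooses the starting point using three objects:

- a subspace $V$ of suspected bad directions;
- a polytope $\mathcal P\subset V$ that contains $\Pi_Vz^*$;
- an affine function $\Lambda$.

For an ellipsoid $E=v+S\mathbb B$ in $V$ with $S\succ0$, define

$$\phi(E)=\ln\det\frac{S}{2R}+\Lambda(v),\qquad\Phi(\mathcal P,\Lambda)=\sup_{E\subset\mathcal P}\phi(E).$$

The determinant is $1$ when $V=\{0\}$. Given the current ellipsoid, there are two updates:

- **Cut$(h)$** replaces $\mathcal P$ by $\{u\in\mathcal P:\langle h,u-v\rangle\le\|Sh\|/4\}$.
- **Enlarge$(p)$**, for nonzero $p\perp V$, replaces $V$ by $V+\mathbb Rp$ and $\mathcal P$ by $\mathcal P+[-2R,2R]\,p/\|p\|$.

**Algorithm 1 (Deflated restarts).** The inputs are $k$, $R$ and $\epsilon$. Start with $\lambda=1/L$.

A *run* begins with $V=\mathcal P=\{0\}$ and $\Lambda=0$. While $\dim V\le3(k+1)\ell$, it performs the following *round*.

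1. Find $E=v+S\mathbb B\subset\mathcal P$ with $\phi(E)\ge\Phi(\mathcal P,\Lambda)-1/200$.
2. If $\|v\|>2R$, apply Cut$(v)$ and end the round.
3. Set $p_{-1}=0$. For $i=0,\dots,\ell-1$:
   - Run an epoch from $z_i=v+2p_{i-1}$, obtaining $(\hat z_i,f_i)$.
   - If $\|f_i\|\le\epsilon$, **return** $\hat z_i$.
   - Set $g_i=\lambda f_i$, $\ w_i=z_i-g_i$, and $p_i=\Pi_{V^\perp}w_i$.
   - If $\|p_i\|\ge R$, apply Enlarge$(p_i)$ and end the round.
4. Set $h=\Pi_V\sum_{i=0}^{\ell-1}2^{-i}g_i$ and $\mu=\sum_{i=0}^{\ell-1}2^{-i}\|p_i\|^2$.
   - If $8\mu\le\|Sh\|+\rho^2/2$, apply Cut$(h)$.
   - Otherwise add the function $u\mapsto\langle h,v-u\rangle/(400\mu)$ to $\Lambda$. Then apply Enlarge$(p_i)$ for an index $i$ maximizing $2^{-i}\|p_i\|^2$.

If the dimension limit is exceeded, double $\lambda$ and begin a new run.

### 2.2 Motivation and Advantages over Existing Restarts

With $\Lambda=0$ and a fixed $V$, Step 1 together with Cut is a shallow-cut form of the method of inscribed ellipsoids [18]. Two further ideas make it work when $V$ must be learned.

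**Cuts that survive enlargement.** Each epoch produces a half-space containing $z^*$, with normal $g_i$. Projecting this normal onto $V$ gives an invalid cut in general, because $z^*$ may be far from $V$. Starting the cutting-plane method afresh after every enlargement would lead to a bound quadratic in $k$. The restart point $v+2p_{i-1}$ makes the components of $2^{-i}g_i$ outside $V$ telescope. Their sum lies in $V$ up to an exponentially small error, so the resulting cut stays valid for the rest of the run.

**Paying for false directions.** A large $p_i$ need not indicate a bad direction. It can also arise when the epoch makes large progress toward $z^*$, and the algorithm cannot measure that progress. However, the progress is bounded by a known affine function of $z^*$. Adding that function to $\Lambda$ lets one potential control both the number of cuts and the total error in the learned directions.

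Table 1 compares the guarantees. There $\bar H=\max\{1/\alpha_\xi,1/\xi\}$ is formed from the growth parameters of [1, 4], and $H_k$ is defined in Section 3.

*Table 1. Iteration bounds.*

| Method | Iterations | Stored vectors |
|---|---|---|
| rAPDHG [4] | $O\big((\bar H\lVert A\rVert+\sqrt{\bar H\lVert Q\rVert}+\lVert Q\rVert/\lVert A\rVert)\log\frac1\epsilon\big)$ | $O(1)$ |
| PDHCG-adaptive [1] | $O\big(\bar H\lVert A\rVert\log\frac1\epsilon\big)$, each with a CG solve | $O(1)$ |
| Algorithm 1 | $\widetilde O\big((k+1)(1+H_k\lVert A\rVert+\sqrt{H_k\lVert Q\rVert})\big)$ | $\widetilde O(k+1)$ |

The difference can be exponential. Consider minimizing $\eta x_1+x_2+\dots+x_n$ subject to $x\ge-\mathbf 1$, with $\eta$ small and $\epsilon=\eta/2$. Start restarted PDHCG at the origin with both step sizes $1/2$. The coordinate $x_1$ decreases by $\eta/2$ per iteration, and averaging takes it no further. Its multiplier therefore stays zero, and the residual stays at least $\eta$, for $\Omega(1/\eta)$ iterations. By Corollary 1, Algorithm 1 with $k=1$ needs $O(\sqrt n\log^6(n/\eta))$ iterations, even after an unknown rotation of the variables.

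## 3 Convergence Analysis

**Definition 1 (Growth modulo $k$ directions).** The operator $F$ has *growth modulo $k$ directions with constant $H\ge0$* if there is a linear subspace $W$ with $\dim W\le k$ such that

$$\operatorname{dist}^2(z-z^*,W)\le H\langle f,z-z^*\rangle+H^2\|f\|^2 \tag{3}$$

whenever $f\in F(z)$ and $\|z-z^*\|\le4R$. We write $H_k$ for the least such $H$, with $H_k=\infty$ if there is none.

A finite infimum is attained, by compactness of the set of subspaces. The sequence $H_k$ is nonincreasing. Taking $f=0$ in (3) shows that the convex optimal set lies in $z^*+W$.

The inner product in (3) is nonnegative by monotonicity. Hence (3) follows from the error bound $\operatorname{dist}(z-z^*,W)\le H\|f\|$.

It also follows from a weakened form of the assumption in [1]. Let $\mathcal L$ be the Lagrangian of (1). For $f\in F(z)$, convexity and concavity bound the smoothed gap by

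$$G_\xi(z,z^*):=\sup_{z'\in\mathbb R^n\times Y}\big\{\mathcal L(x,y')-\mathcal L(x',y)-\xi\|z'-z^*\|^2\big\}\le\langle f,z-z^*\rangle+\frac{\|f\|^2}{4\xi}.$$

So if $G_\xi(z,z^*)\ge\alpha\operatorname{dist}^2(z-z^*,W)$ on the ball, then (3) holds with $H=\max\{1/\alpha,1/\xi\}$. For a unique solution, the assumption in [1] corresponds to $W=\{0\}$.

### 3.1 Number of Epochs

The first result uses no structure beyond monotonicity, and $L$ may be any number with $\epsilon\le LR$.

**Theorem 1.** *Let $F$ be a monotone operator on a Euclidean space, with a zero $z^*$ satisfying $\|z^*\|\le R$. For any implementation of the epochs, the following hold.*

1. *Every run of Algorithm 1 performs at most $216(k+1)\ell^3$ epochs.*
2. *A run with $\lambda\ge H_k/\theta^2$ returns an $\epsilon$-KKT point.*

The algorithm is given neither $W$ nor $H_k$.

### 3.2 Complexity for Quadratic Programming

An *iteration* consists of one product with each of $Q$, $A$ and $A^T$, one projection onto $Y$, and $O(n+m)$ further arithmetic operations.

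**Theorem 2.** *Suppose (1) has a KKT point $z^*$ with $\|z^*\|\le R$, and let $0<\epsilon\le LR$. If the epochs are computed by the accelerated gradient method, Algorithm 1 returns an $\epsilon$-KKT point after*

$$O\Big((k+1)\big(1+H_k\|A\|+\sqrt{H_k\|Q\|}\big)\,\ell^6\Big)$$

*iterations, where $\ell=O(\log(2LR/\epsilon))$ and the implied constants are absolute. It uses $O((n+m)(k+1)^2\ell^5)+\operatorname{poly}(k,\ell)$ additional arithmetic operations. It stores $O((k+1)\ell)$ vectors and $\operatorname{poly}(k,\ell)$ scalars.*

Interleaving the choices $k+1=1,2,4,\dots$ attains the minimum of the iteration bound over $k$, with an additional factor $O(\log(n+m+1))$.

The argument also covers unconstrained minimization. Let $q$ be convex with an $L$-Lipschitz gradient, and suppose $q(x)-q(x^*)\ge\alpha\operatorname{dist}^2(x-x^*,W)$ for an unknown $W$ of dimension $k$. Then (3) holds for $F=\nabla q$ with $H=1/\alpha$. The proof of Theorem 2 gives $\|\nabla q(x)\|\le\epsilon$ after $\widetilde O((k+1)(1+\sqrt{L/\alpha}))$ gradient evaluations.

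Theorems 1 and 2 are proved in Appendix A.

## 4 Explicit Bounds on the Growth Constant

In this section $\|A\|\le1$. This can be arranged by scaling $(Q,c,A,b)$ by a common factor, which leaves $z^*$ unchanged. Let $s^*=b-Ax^*$. The proofs are in Appendix B.

### 4.1 Linear Constraints

Let $\mathcal K=\{0\}^{m_0}\times\mathbb R_+^{m-m_0}$. The *margin* of inequality $i$ is $y_i^*+s_i^*$. The active set and the active KKT matrix are

$$J=\{i:s_i^*=0\},\qquad M=\begin{pmatrix}Q&A_J^T\\-A_J&0\end{pmatrix}.$$

For a nondegenerate LP, the singular values of $M$ are those of the optimal basis $A_J$, each taken twice.

**Proposition 1.** *Let $\delta>0$ and $0<\sigma\le1$. If at most $k_1$ margins are below $\delta$ and at most $k_2$ singular values of $M$ are below $\sigma$, then*

$$H_{k_1+k_2}\le\frac1\sigma\Big(1+\frac{8R}\delta\Big).$$

**Corollary 1.** *Under these assumptions, let $\chi=(1+R/\delta)/\sigma$. Algorithm 1 with $k=k_1+k_2$ finds an $\epsilon$-KKT point in*

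$$O\big((k_1+k_2+1)(\chi+\sqrt{\chi\|Q\|})\,\ell^6\big)$$

*iterations.*

The bound counts all iterations from the origin and does not require the active set to be identified. Converting the residual into a distance to the optimal set uses the ordinary error bound constant. That constant then appears only inside $\ell$.

### 4.2 Semidefinite Constraints

Let $\mathcal K$ be the positive semidefinite cone, with the Frobenius norm. Let $P_1$ and $P_2$ be the spectral projectors of $s^*$ and $y^*$, respectively, onto the eigenvalues below $\delta$. Define

$$\mathcal T=\{(x,y,s):y=P_1yP_1,\ s=P_2sP_2\},\qquad\mathcal M(x,y,s)=(Qx+A^Ty,\ -Ax-s).$$

**Proposition 2.** *Let $\|s^*\|\le R$, $0<\delta\le R$ and $0<\sigma\le1$. If at most $k$ of the $\dim\mathcal T$ singular values of $\mathcal M|_{\mathcal T}$ are below $\sigma$, zeros included, then*

$$H_k\le\frac{80R}{\delta\sigma^2}.$$

Strict complementarity is not assumed, so the KKT system need not satisfy any linear error bound. Theorem 2 still gives an iteration count polylogarithmic in $1/\epsilon$. The size of the problem enters that count only through $k$, $\delta$, $\sigma$, $R$ and the norms of the data.

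## 5 A Matching Lower Bound

A deterministic *matrix-free method* knows $b$, $c$, $\mathcal K$ and $R$. It learns about the matrices only through adaptively chosen products with $Q$, $A$ and $A^T$. Its other computations and its memory are unrestricted.

**Theorem 3.** *Let $k\ge0$, $H>0$, and fix a deterministic matrix-free method. In each case below, provided $d\ge3$, there is an instance with a unique KKT point and $H_k\le H$ on which the method needs at least $d/2-1$ products.*

1. *$d=\lfloor(k+1)H/6\rfloor$, with $Q=0$, equality constraints, $\|A\|\le1$, and $\epsilon=R/(3d)$.*
2. *$d=\lfloor(k+1)\sqrt H/3\rfloor$, with no constraints, $\|Q\|\le1$, and $\epsilon=R/(5d^2)$.*

On these instances $\ell=O(\log d)$. Thus both $(k+1)H_k\|A\|$ and $(k+1)\sqrt{H_k\|Q\|}$ are necessary in Theorem 2. The instances are the classical worst-case chains [20, 21, 22], and Appendix C estimates their constants $H_k$. Since they are linear systems, inequality and conic constraints increase the worst-case complexity of this class by at most logarithmic factors.

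## 6 Conclusion

A suitable choice of restart points gives a primal-dual method the tolerance of CG to a few ill-conditioned directions. This holds even when those directions are created by an unknown active set, and the resulting complexity is optimal for deterministic methods up to logarithms.

The results are theoretical and assume exact arithmetic. The constants and logarithmic powers have not been optimized, and no claim is made about practical speed. It remains open whether the factor $\ell^6$ can be reduced to $\ell$, and whether a well-conditioned optimal set of large dimension can be handled without counting that dimension in $k$.

## Appendix A. Proofs of Theorems 1 and 2

We first analyze one epoch, then one round, and then one run.

**Lemma 1.** *Suppose an epoch from $z$ satisfies (2). Put $g=\lambda f$, $w=z-g$, and $\Delta=\langle g,\hat z-z^*\rangle+\|g\|^2$. Then:*

1. *$\Delta\ge\|g\|^2$, $\ \langle g,z-z^*\rangle\ge\frac34\Delta$, and $\|w-z^*\|\le\|z-z^*\|$.*
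2. *$\|\hat z-z^*\|^2+\Delta\le\|z-z^*\|^2/(1-\theta)^2$.*
3. *If the epoch occurs in Algorithm 1, then $\Delta\le16R^2$ and $\|w\|\le5R$. If in addition (3) holds and $\lambda\ge H/\theta^2$, then $\operatorname{dist}^2(w-z^*,W)\le4\theta^2\Delta$.*

*Proof.* Monotonicity gives $\langle g,\hat z-z^*\rangle\ge0$, so $\Delta\ge\|g\|^2$. By (2),

$$z-z^*=(\hat z-z^*+g)+(w-\hat z),\qquad\|w-\hat z\|\le\theta\|g\|.$$

Hence $\langle g,z-z^*\rangle\ge\Delta-\theta\|g\|^2\ge\frac34\Delta$. Expanding $\|z-z^*-g\|^2$ completes part 1.

Let $a=\|\hat z-z^*+g\|$. Then $a^2\ge\|\hat z-z^*\|^2+\Delta\ge\|g\|^2$, and $\|z-z^*\|\ge a-\theta\|g\|\ge(1-\theta)a$. This proves part 2.

In Algorithm 1 we have $z=v+2p$ with $v\perp p$, $\|v\|\le2R$ and $\|p\|<R$. Thus $\|z-z^*\|\le(1+\sqrt8)R\le4(1-\theta)R$. Parts 1 and 2 give $\|w\|\le5R$, $\Delta\le16R^2$ and $\|\hat z-z^*\|\le4R$. So (3) applies at $\hat z$, and $H/\lambda\le\theta^2$ yields $\operatorname{dist}^2(\hat z-z^*,W)\le\theta^2\Delta$. Finally, $\|w-\hat z\|\le\theta\sqrt\Delta$. ∎

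**Lemma 2.** *In a round that reaches Step 4, let $D=\sum_{i=0}^{\ell-1}2^{-i}\Delta_i$. Then $D\ge\rho^2$, $\|h\|\le8R$, and*

$$\langle h,v-z^*\rangle\ge D/4-2\mu. \tag{4}$$

*Proof.* Since $\|f_0\|>\epsilon$ and $\lambda\ge1/L$, we have $D\ge\|g_0\|^2\ge\rho^2$. Each $\|g_i\|$ is at most $4R$, so $\|h\|\le8R$.

The identity $\Pi_{V^\perp}g_i=2p_{i-1}-p_i$ telescopes to

$$h=\sum_{i=0}^{\ell-1}2^{-i}g_i+2^{1-\ell}p_{\ell-1}.$$

By Lemma 1 and Young's inequality,

$$\langle g_i,v-z^*\rangle=\langle g_i,z_i-z^*\rangle-2\langle g_i,p_{i-1}\rangle\ge\tfrac34\Delta_i-\tfrac14\|g_i\|^2-4\|p_{i-1}\|^2\ge\tfrac12\Delta_i-4\|p_{i-1}\|^2.$$

Also $\langle p_{\ell-1},v-z^*\rangle=-\langle p_{\ell-1},z^*\rangle\ge-R^2$. Summing gives

$$\langle h,v-z^*\rangle\ge D/2-2\mu-2^{1-\ell}R^2.$$

The choice of $\ell$ gives $2^\ell\ge1024R^2/\rho^2$, so $2^{1-\ell}R^2\le D/4$. ∎

The next lemma extends the volume reduction principle of [18] to an objective with an affine term.

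**Lemma 3.** *Let $E=v+S\mathbb B\subset\mathcal P$ satisfy $\phi(E)\ge\Phi(\mathcal P,\Lambda)-1/200$.*

1. *For nonzero $h\in V$, Cut$(h)$ decreases $\Phi$ by at least $1/100$.*
2. *If $h\in V$ and $\|Sh\|\le1/50$, adding $\langle h,v-\cdot\rangle$ to $\Lambda$ increases $\Phi$ by at most $1/100$.*
3. *If the gradient of $\Lambda$ lies in $V$, Enlarge does not increase $\Phi$.*

*Proof.* For parts 1 and 2, choose affine coordinates in which $E=\mathbb B$. This changes $\phi$ by a constant and turns $\|Sh\|$ into the norm of $h$. Let $E'=a+T\mathbb B\subset\mathcal P$ with $T\succ0$. We claim that

$$\phi(E')\le\phi(E)-\tfrac1{100}\quad\text{if }\|a\|\ge\tfrac12\text{ or }T\text{ has an eigenvalue outside }(\tfrac34,\tfrac43). \tag{5}$$

The convex hull of $E\cup E'$ contains both

$$E_1=\tfrac a2+\tfrac12(I+T)\mathbb B\qquad\text{and}\qquad E_2=\tfrac a2+\big(T+\tfrac18aa^T\big)^{1/2}\mathbb B.$$

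For $E_1$ this follows by taking midpoints. For $E_2$, fix a direction $u$ and put $\alpha=\|u\|$, $\beta=\|Tu\|$, $t=\langle a,u\rangle/2$ and $\gamma=(\beta-\alpha)/2$. The support function of the hull, measured from $a/2$, is

$$\max\{\alpha-t,\ \beta+t\}=\tfrac12(\alpha+\beta)+|t+\gamma|.$$

Its square is at least

$$\alpha\beta+\gamma^2+(t+\gamma)^2\ge\alpha\beta+\tfrac12t^2\ge u^T\big(T+\tfrac18aa^T\big)u,$$

which proves the inclusion.

Let $\tau_j$ be the eigenvalues of $T$. Since $\Lambda$ is affine,

$$2\phi(E_1)-\phi(E)-\phi(E')=\sum_j\ln\frac{(1+\tau_j)^2}{4\tau_j},$$

$$2\phi(E_2)-\phi(E)-\phi(E')=\ln\big(1+\tfrac18a^TT^{-1}a\big).$$

If some $\tau_j$ lies outside $(\frac34,\frac43)$, the first quantity is at least $\ln\frac{49}{48}>\frac1{50}$. If none does and $\|a\|\ge\frac12$, the second is at least $\ln(1+\frac3{128})>\frac1{50}$. Both $\phi(E_1)$ and $\phi(E_2)$ are at most $\phi(E)+\frac1{200}$, so (5) follows.

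For part 1, normalize $\|h\|=1$. An ellipsoid $E'$ that survives the cut satisfies $\langle a,h\rangle+\|Th\|\le\frac14$. Hence $\|Th\|\le\frac34$ or $\|a\|\ge\frac12$, and (5) applies.

For part 2, the new term adds at most $\|a\|/50$ to $\phi(E')$. This is at most $1/100$ when $\|a\|\le\frac12$. Otherwise let $\eta=1/(2\|a\|)$. The ellipsoid $E_\eta=\eta a+((1-\eta)I+\eta T)\mathbb B$ lies in $\mathcal P$. Concavity of $\ln\det$ and (5) give

$$(1-\eta)\phi(E)+\eta\phi(E')\le\phi(E_\eta)\le\phi(E)-\tfrac1{100}.$$

Thus $\phi(E')+\|a\|/50\le\phi(E)$.

For part 3, take an ellipsoid $v'+G^{1/2}\mathbb B$ in the enlarged polytope. Its projection onto the old $V$ lies in the old $\mathcal P$, and $\Lambda$ has the same value at the two centers. The projection has shape $G_0^{1/2}$, where $G_0$ is the corresponding principal block of $G$. The remaining diagonal entry of $G$ is at most $(2R)^2$. Therefore $\det G\le(2R)^2\det G_0$, which proves part 3. ∎

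**Lemma 4.** *After any completed round of a run, let $N=\dim V$ and let $C$ be the number of cuts made in that run. Then*

$$\Lambda(z^*)\le(0.7\ell-1)N\qquad\text{and}\qquad C\le70\ell N.$$

*Proof.* Put $r=\rho^2/(64R)\le R$. We first show that $\mathcal P$ contains every $u\in V$ with $\|u-\Pi_Vz^*\|\le r$. Such a point has norm at most $2R$. It therefore satisfies the interval constraints created by Enlarge and all cuts from Step 2.

Consider a cut from Step 4, with the values of $h,v,S,\mu$ at the time it was made. Its normal lies in the current $V$. By Lemma 2 and the test in Step 4,

$$\langle h,u-v\rangle\le\langle h,z^*-v\rangle+8Rr\le2\mu-\rho^2/8\le\|Sh\|/4.$$

This proves the inclusion. In particular, Step 1 is always well defined.

The gradient of $\Lambda$ lies in $V$, so $\Lambda(\Pi_Vz^*)=\Lambda(z^*)$. Evaluating $\phi$ on the ball gives

$$\Phi\ge\Lambda(z^*)-N\ln(128R^2/\rho^2)\ge\Lambda(z^*)-(0.7\ell-2)N.$$

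Every cut has a nonzero normal. Indeed, $h=0$ in (4) forces $8\mu\ge\rho^2$, so the test in Step 4 fails. Every change of $\Lambda$ has $\|Sh\|/(400\mu)<1/50$ and is followed by an enlargement. Since $\Phi=0$ initially, Lemma 3 gives $\Phi\le(N-C)/100$. Consequently

$$\Lambda(z^*)+C/100\le(0.7\ell-1)N.$$

By (4), each term of $\Lambda(z^*)$ is at least $-1/200$, so $\Lambda(z^*)\ge-N/200$. Both claims follow. ∎

The last lemma is a determinant argument of the type used for greedy reduced bases [19].

**Lemma 5.** *Let $a_1,\dots,a_N$ satisfy $\operatorname{dist}(a_j,\operatorname{span}\{a_i:i<j\})=1$ and $\|a_j\|^2\le e^\ell$, where $\ell\ge10$. If a subspace $U$ of dimension at most $k+1$ satisfies $\sum_j\operatorname{dist}^2(a_j,U)\le0.18N$, then $N<3(k+1)\ell$.*

*Proof.* Let $X$ have columns $a_j$. Gram–Schmidt orthogonalization gives $\det(X^TX)=1$. Applying $1+t\ge2\sqrt t$ to the eigenvalues of $X^TX$ gives $\det(I+XX^T)\ge2^N$.

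The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Use the blocks for $U$ and $U^\perp$. Bound the first by the arithmetic-geometric mean inequality, and the second by $1+t\le e^t$. This yields

$$N\ln2\le(k+1)\ln\Big(1+\frac{Ne^\ell}{k+1}\Big)+0.18N.$$

With $t=N/(k+1)$, we obtain $t/2\le\ell+\ln(1+t)$. If $t\ge3\ell\ge30$, the right side is less than $t/3+t/6$, a contradiction. ∎

**Proof of Theorem 1.** Put $\bar N=3(k+1)\ell$. When a round begins, $N\le\bar N$, and Lemma 4 gives $C\le70\ell\bar N$. Each completed round makes exactly one cut or one enlargement. A run therefore has at most $70\ell\bar N+\bar N+1\le72\ell\bar N$ rounds, each with at most $\ell$ epochs. This proves part 1.

For part 2, let $W$ satisfy (3) with $H=H_k$, and put $U=W+\mathbb Rz^*$. If the $j$th enlargement uses $p_i$, define $a_j=w_i/\|p_i\|$ and $\nu_j=\operatorname{dist}^2(a_j,U)$. The vectors $a_j$ span $V$, and each is at distance one from the span of its predecessors. By Lemma 1,

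$$\nu_j\le4\theta^2\Delta_i/\|p_i\|^2.$$

Let $t_j$ be the amount added to $\Lambda(z^*)$ in that round. We show that

$$\|a_j\|^2\le e^\ell\qquad\text{and}\qquad\nu_j\le16\theta^2\ell\,(400t_j+2). \tag{6}$$

For an enlargement in Step 3, we have $t_j=0$ and $\|p_i\|\ge R$. Thus $\|a_j\|\le5$ and $\nu_j\le64\theta^2$, which imply (6).

For an enlargement in Step 4, we have $\mu>\rho^2/16$ and $2^{-i}\|p_i\|^2\ge\mu/\ell$. Thus

$$\|a_j\|^2\le400\ell R^2/\rho^2\le\ell\,2^{\ell-1}\le e^\ell\qquad\text{and}\qquad\nu_j\le4\theta^2\ell D/\mu.$$

Inequality (4) says that $D/\mu\le4(400t_j+2)$, so (6) holds again.

Sum (6) and apply Lemma 4:

$$\sum_{j=1}^N\nu_j\le16\theta^2\ell\,\big(400\Lambda(z^*)+2N\big)\le4480\,\theta^2\ell^2N=0.175N.$$

By Lemma 5, $N<\bar N$ after every completed round. The run never exceeds its dimension limit, and it is finite by part 1. It must therefore return an $\epsilon$-KKT point. ∎

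**Proof of Theorem 2.** The first epoch of a run starts at $0$. If it satisfies (2), Lemma 1 gives $\lambda\|f_0\|\le2R$. So a run with $\lambda\ge2R/\epsilon$ returns immediately. Together with Theorem 1, this shows that every $\lambda$ used satisfies

$$1/L\le\lambda\le4R/\epsilon\qquad\text{and}\qquad\lambda\le\max\{1/L,\ 2H_k/\theta^2\}. \tag{7}$$

In particular, there are at most $\ell$ runs.

To compute an epoch from $\bar z=(\bar x,\bar y)$, define

$$y(x)=\Pi_Y\big(\bar y+\lambda(Ax-b)\big),\qquad\psi(x)=\tfrac12x^TQx+c^Tx+\frac{\|y(x)\|^2+\|x-\bar x\|^2}{2\lambda}.$$

For any $x$, put $\hat z=(x,y(x))$ and $f=\big(Qx+c+A^Ty(x),\ (\bar y-y(x))/\lambda\big)$. Then

$$f\in F(\hat z)\qquad\text{and}\qquad\hat z+\lambda f-\bar z=(\lambda\nabla\psi(x),\,0).$$

Hence $\|\nabla\psi(x)\|\le\theta\epsilon$ implies that $\|f\|\le\epsilon$ or that (2) holds.

The function $\psi$ is $1/\lambda$-strongly convex and $\kappa/\lambda$-smooth, where $\kappa=1+\lambda\|Q\|+\lambda^2\|A\|^2$. Its minimizer $x_\psi$ gives the exact proximal point of $\bar z$, so $\|x_\psi-\bar x\|\le\|\bar z-z^*\|\le4R$. The accelerated gradient method started at $\bar x$ satisfies [21, §2.2]

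$$\psi(x_t)-\psi(x_\psi)\le(\kappa/\lambda)\,\|\bar x-x_\psi\|^2e^{-t/\sqrt\kappa}.$$

By smoothness, $\|\nabla\psi(x_t)\|\le6(\kappa/\lambda)Re^{-t/(2\sqrt\kappa)}$. In view of (7), $O(\ell\sqrt\kappa)$ iterations complete an epoch.

Multiply by the epoch count of Theorem 1 and sum over the geometrically increasing values of $\lambda$. By (7), the total is

$$O\Big((k+1)\ell^4\big(\ell+\ell^2H_k\|A\|+\ell\sqrt{H_k\|Q\|}\big)\Big),$$

which implies the stated iteration bound.

The algorithm stores an orthonormal basis of $V$. Operations with this basis cost $O((n+m)(k+1)\ell)$ per epoch, and there are $O((k+1)\ell^4)$ epochs in all.

Step 1 is carried out in the coordinates of $V$. It maximizes a concave function of $(v,S)$, with one constraint $\langle a,v\rangle+\|Sa\|\le\beta$ for each inequality $\langle a,u\rangle\le\beta$ defining $\mathcal P$. After scaling to $R=1$, the polytope lies in $[-2,2]^N$ and contains a ball of radius $2^{-O(\ell)}$. The gradient of $\Lambda$ has norm at most $N2^{O(\ell)}$. The ellipsoid method [23] therefore reaches the required additive accuracy in $\operatorname{poly}(k,\ell)$ operations. ∎

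## Appendix B. Proofs of the Explicit Bounds

Let $f=(f_x,f_y)\in F(z)$ with $\|z-z^*\|\le4R$. The vector $s=b-Ax-f_y$ belongs to $\mathcal K$ and is orthogonal to $y$. Subtracting the KKT equations gives

$$f_x=Q(x-x^*)+A^T(y-y^*),\qquad f_y=-A(x-x^*)-(s-s^*). \tag{8}$$

It follows that

$$\gamma:=\langle f,z-z^*\rangle=(x-x^*)^TQ(x-x^*)+\langle s^*,y\rangle+\langle s,y^*\rangle\le4R\|f\|. \tag{9}$$

All three summands are nonnegative.

**Proof of Proposition 1.** Let $I$ be the set of inequalities with margin below $\delta$. For an inequality $i\notin I$, we have $y_i^*\ge\delta$ if $i\in J$, and $s_i^*\ge\delta$ otherwise. On equality rows $s_i=0$. By (9),

$$t:=\|s_{J\setminus I}\|_1+\|y_{J^c\setminus I}\|_1\le4R\|f\|/\delta.$$

Let $\omega=(x-x^*,(y-y^*)_J)$. Equation (8) gives

$$M\omega=\big(f_x-A_{J^c}^Ty_{J^c},\ (f_y)_J+s_J\big)=a_I+a.$$

Here $a_I$ is a fixed linear function of the at most $k_1$ numbers $(s_{J\cap I},y_{I\setminus J})$, and $\|a\|\le\|f\|+t$.

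Let $W_0$ be spanned by the right singular vectors of $M$ with singular values below $\sigma$. Let $M^\dagger$ be the pseudoinverse with those singular values omitted. Then $\dim W_0\le k_2$, $\|M^\dagger\|\le1/\sigma$, and

$$\omega=\Pi_{W_0}\omega+M^\dagger a_I+M^\dagger a.$$

Order the coordinates so that $z-z^*=(\omega,\ y_{I\setminus J},\ y_{J^c\setminus I})$. The vector $(\Pi_{W_0}\omega+M^\dagger a_I,\ y_{I\setminus J},\ 0)$ lies in a subspace $W$ of dimension at most $k_1+k_2$ that does not depend on $(z,f)$. Therefore

$$\operatorname{dist}(z-z^*,W)\le\frac{\|f\|+t}\sigma+t\le\frac1\sigma\Big(1+\frac{8R}\delta\Big)\|f\|,$$

which implies (3). ∎

Corollary 1 follows by substituting this bound in Theorem 2.

**Proof of Proposition 2.** Complementarity gives $y^*=P_1y^*P_1$ and $s^*=P_2s^*P_2$. Since $y\succeq0$ and $s^*\succeq\delta(I-P_1)$,

$$\|y-P_1yP_1\|^2\le2\operatorname{tr}\big((I-P_1)y^2\big)\le2\|y\|\operatorname{tr}\big((I-P_1)y\big)\le\frac{2\|y\|}\delta\langle s^*,y\rangle.$$

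In the same way, $\|s-P_2sP_2\|^2\le2\|s\|\langle s,y^*\rangle/\delta$. We have $\|y\|\le5R$, and (8) gives $\|s\|\le5R+\|f\|$.

Put $\omega=(z-z^*,s-s^*)$ and $t=\operatorname{dist}(\omega,\mathcal T)$. By (9),

$$t^2\le2(5R+\|f\|)\gamma/\delta\le(10R\gamma+8R\|f\|^2)/\delta.$$

By (8), $\mathcal M\omega=f$. The vector $\omega-\Pi_{\mathcal T}\omega$ has no $x$-component and $\|A\|\le1$, so $\|\mathcal M\Pi_{\mathcal T}\omega\|\le\|f\|+t$.

Let $W_0\subset\mathcal T$ be spanned by the right singular vectors of $\mathcal M|_{\mathcal T}$ with singular values below $\sigma$. Let $W$ be its projection onto the $z$-coordinates. Then $\dim W\le k$, and

$$\operatorname{dist}^2(z-z^*,W)\le\Big(t+\frac{\|f\|+t}\sigma\Big)^2\le\frac{2\|f\|^2+8t^2}{\sigma^2}\le\frac{80R}{\delta\sigma^2}\big(\gamma+\|f\|^2\big).$$

Since $80R/(\delta\sigma^2)\ge1$, this implies (3). ∎

## Appendix C. Proof of Theorem 3

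Define $B\in\mathbb R^{d\times d}$ by $Be_j=(e_j-e_{j+1})/2$, with $e_{d+1}=0$. Its singular values, in increasing order, satisfy

$$1\ge\sigma_j=\sin\frac{(2j-1)\pi}{2(2d+1)}\ge\frac{2j-1}{2d+1}\ge\frac j{3d}.$$

Let $U=[u_1,\dots,u_d]$ and $O=[o_1,\dots,o_d]$ be orthogonal matrices, to be chosen below.

*Instance 1.* Take $Q=0$, $c=0$, $A=UBO^T$, $b=u_1$ and $\mathcal K=\{0\}^d$. The unique KKT point is $x^*=2O\mathbf 1$, $y^*=0$, and we take $R=2\sqrt d$. The linear part of $F$ has the singular values of $B$, each twice. Choosing $W$ to be spanned by its $k$ lowest right singular vectors gives $H_k\le6d/(k+1)\le H$.

*Instance 2.* Take $Q=OB^TBO^T$ and $c=-o_1$, with no constraints. The unique solution is $x^*=4O\mathbf 1$, and we take $R=4\sqrt d$. The same choice of $W$ gives $H_k\le(3d/(k+1))^2\le H$.

In either instance, $H_k=0$ if $k$ is at least the dimension of the space.

We choose $U$ and $O$ in response to the method. Initially their first columns are fixed. Suppose $j$ columns of each are fixed when a product is requested. Choose column $j+1$ of each so that the query lies in the span of the first $j+1$ columns of the relevant matrix. That matrix is $O$ for a product with $A$ or $Q$, and $U$ for a product with $A^T$. Choose column $j+2$ of each arbitrarily, subject to orthonormality. Because $B$ is bidiagonal and $B^TB$ is tridiagonal, the fixed columns determine the answer.

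After $t$ products, $2t+1$ columns of each matrix are fixed. One more column places the method's output $x$ in $\operatorname{span}\{o_1,\dots,o_{2t+2}\}$. If $t<d/2-1$, then $2t+2\le d-1$. We can thus complete both bases, consistently with all answers, so that $\langle o_d,x\rangle=0$.

In Instance 1, the identity $B^T\mathbf 1=e_d/2$ gives $\langle U\mathbf 1,\,b-Ax\rangle=1$. The residual is at least $d^{-1/2}=R/(2d)>\epsilon$.

In Instance 2, let $a=(1,2,\dots,d)^T$. The identity $B^TBa=e_d/4$ gives $\langle Oa,\,Qx+c\rangle=-1$. The residual is at least $d^{-3/2}=R/(4d^2)>\epsilon$.

In both cases, at least $d/2-1$ products are required. ∎
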